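# Max-Min Diverse Matchings and Matroid Independent Sets Are NP-Hard to Approximate beyond 2/3, Even with Sets of Size at Most Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuoka and Ito studied the choice of $k$ feasible sets maximizing the minimum pairwise Hamming distance. They applied their algorithm to matchings of bounded size and to independent sets of a matroid, but proved their $2/3$ inapproximability only for arbitrary set families. We prove that ratios above $2/3$ are NP-hard in both applications, with unit weights and sets of at most four elements. For matchings of size exactly four and for bases of rank-four matroids, the approximation threshold is exactly $1/2$. Conversely, for unit weights and any fixed size bound or rank, we give a polynomial-time algorithm for both applications that loses at most two from the optimum. It attains the ratio $2/3$ whenever the optimum is not four. The reductions use the existence theorem for designs: they encode a hard problem in the few triples that an almost perfect packing must leave uncovered.

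**Keywords:** Diverse solutions; Hamming distance; Hardness of approximation; Combinatorial designs

## 1. Introduction

An optimization model rarely captures everything that its user cares about. It is therefore useful to offer several feasible solutions, no two of which are alike. Matsuoka and Ito (2023) formulated this task with the weighted Hamming distance. We use unit weights throughout, which makes the hardness results stronger.

**Problem 1** *Given a finite set $V$, a description of a nonempty family $\mathcal S\subseteq 2^V$, and an integer $k\ge2$ in unary, find $S_1,\dots,S_k\in\mathcal S$, not necessarily distinct, maximizing $\min_{i<j}|S_i\triangle S_j|$.*

We denote the optimal value by $\Psi$ or $\Psi(\mathcal S,k)$.

For matchings of size at most $r$ and for independent sets of a matroid, Matsuoka and Ito obtained random sets with $\min_{i<j}\mathbb E|S_i\triangle S_j|\ge\Psi/2-\delta$. They also showed that Problem 1 has no polynomial-time $(2/3+\epsilon)$-approximation unless $\mathrm P=\mathrm{NP}$. That reduction takes $\mathcal S$ to be an arbitrary instance of 3-dimensional matching, so it covers neither application. They asked for guarantees on the expected minimum distance and for further hardness results.

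This paper proves the following.

- For matchings of size at most four in a bipartite graph, and for independent sets of a rank-four matroid, it is NP-hard to distinguish $\Psi=3$ from $\Psi\le2$. Thus, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees expected minimum distance $(2/3+\epsilon)\Psi$ in either application.
- For matchings of size exactly four, and for bases of a rank-four matroid, it is NP-hard to distinguish $\Psi=4$ from $\Psi\le2$. The greedy ratio $1/2$ is therefore optimal for these families unless $\mathrm P=\mathrm{NP}$.
- For every fixed size bound or rank, a polynomial-time algorithm finds distance at least $2\lceil\Psi/2\rceil-2$ in both unweighted applications and for matroid bases. It is exact when $\Psi\le2$. Its ratio is thus at least $2/3$ when $\Psi\ne4$, matching the first result on that class of instances.

### 1.1. Problem Categories

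We consider four families:

- **(M≤)** the matchings with at most $r$ edges in a simple graph;
- **(M=)** the matchings with exactly $r$ edges in a simple graph;
- **(I)** the independent sets of a matroid of rank $r$;
- **(B)** the bases of a matroid of rank $r$.

Families (M≤) and (I) give Problems 3 and 4 of Matsuoka and Ito (2023). Our algorithm accesses a matroid through an independence oracle. Our reductions list its independent sets explicitly.

### 1.2. Why This Problem Setting

Matchings and matroids of constant size leave little room for the usual packing reductions. Their solutions are easy to modify, so one cannot prescribe which sets are feasible. In our hard instances, almost every set of at most four elements is feasible.

The obstruction that remains is parity. A quadruple containing a given pair covers two triples through that pair. If the pair lies in an odd number of feasible triples, then quadruples at mutual distance at least four must miss one of those triples. We construct instances in which it is hard to minimize the number of missed triples. The existence theorem for designs shows that divisibility is the only obstacle to covering all the others.

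### 1.3. Related Works

Ravi et al. (1994) gave a $1/2$-approximation for max-min dispersion in an explicit metric space. It applies to all four families when $r$ is fixed, because $\mathcal S$ can then be listed. For an arbitrary family of triples, hardness beyond $1/2$ follows directly from the NP-completeness of triangle decomposition (Holyer, 1981). Our contribution concerns the structured families above.

Fomin et al. (2024) proved that weighted diverse bases are NP-hard on uniform matroids, by a reduction from 3-Partition that gives no constant gap. Their unweighted hardness result comes from counting and needs exponentially large $k$. For two matchings of unbounded size, some constant gap follows from the hardness of maximum edge coloring (Feige et al., 2002). Parameterized algorithms were given by Hanaka et al. (2021), Fomin et al. (2024), and Kumabe (2025). A recent preprint of Goswami et al. (2026) concerns far-apart bases. We have not been able to consult its text, and we claim no priority over it for the statements on (B).

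The existence of designs is due to Keevash (2014). We use the version for complexes by Glock et al. (2017). Encoding triangle decomposition in the uncovered part of a design goes back to Colbourn (1984). The cylinder in Section 3.3 is inspired by the transformers of Barber et al. (2016). The parity extension in Section 3.1 is standard in coding theory, and Section 2 adapts the Singleton and Gilbert–Varshamov arguments.

### 1.4. Organization

Section 2 presents the algorithm. Section 3 proves the hardness results through a common reduction, applied first to matchings and then to matroids. Section 4 lists the remaining questions.

## 2. Algorithm

Fix $r$, and put $C_0=360r^2$, $C_1=4^r\,r!\,C_0^r$, and $C_2=(C_1+1)^r$.

**Algorithm 1**

1. List $\mathcal S$. If $|\mathcal S|<k$, output any $k$-tuple. If $k\le C_2$, output an optimal tuple found by exhaustive search.
2. Otherwise, form the following subfamilies:
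   - $\mathcal S$ itself;
   - a largest subfamily with no two members at distance one;
   - for each $2\le t\le s\le r$, an inclusion-maximal family $\mathcal C_{s,t}$ of $s$-element members of $\mathcal S$ with pairwise distances at least $2t-2$.
3. Take $k$ distinct members from each subfamily that is large enough, and output the best resulting tuple.

### 2.1. Approximation Performance

**Theorem 1** *For (M≤), (I), and (B) with unit weights and fixed $r$, Algorithm 1 runs in polynomial time. Its output has minimum distance at least*
$$\max\bigl\{\min\{\Psi,2\},\ 2\lceil\Psi/2\rceil-2\bigr\}.$$

For $1\le j\le r$, define a set $R_j$ as follows. In a matroid, it is the complement of a largest flat of rank $j-1$. In a graph, it is a smallest edge set that can remain after deleting at most $j-1$ vertices. Put $q_j=|R_j|$, so that $q_1\ge\dots\ge q_r$. The proof of Theorem 1 uses two lemmas.

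**Lemma 2** *If $1\le t\le r$ and $\Psi\ge2t-1$, then $k\le\prod_{j=t}^r(q_j+1)$.*

**Lemma 3** *There are $s\in\{0,\dots,r\}$ and a random $s$-element set $X=\{x_1,\dots,x_s\}\in\mathcal S$ with the following properties. For $j>s$, we have $q_j<C_0$. For $j\le s$, we have $q_j\ge1$, and, conditioned on $x_1,\dots,x_{j-1}$, each value of $x_j$ has probability at most $2/q_j$.*

**Proof of Lemma 2** A matching or independent set of size $j$ meets $R_j$. By choosing elements from last to first, we can therefore order each feasible set as $x_1,\dots,x_s$ with $x_j\in R_j$. Record its tail $(x_t,\dots,x_s)$, which is empty if $s<t$. There are at most $\prod_{j=t}^r(q_j+1)$ possible tails. Two sets with the same tail have distance at most $2t-2$. ■

**Proof of Lemma 3** For a matroid, take $s=r$ and choose $x_j$ uniformly outside the span of its predecessors. There are at least $q_j\ge1$ choices, and $X$ is a base.

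For a graph, let $s$ be the number of indices with $q_j\ge C_0$. Let $Y$ consist of $h=6r$ vertices of highest degree, after adding isolated vertices if necessary. Let $\Delta$ be the smallest degree in $Y$. Choose $x_j$ uniformly among the edges that are disjoint from its predecessors and not contained in $Y$.

The predecessors cover a set $Y'\subseteq Y$ with $|Y'|\le j-1$, and fewer than $2r$ vertices outside $Y$. Let $D$ count the edges that avoid $Y'$ and are not contained in $Y$. By the definition of $q_j$, we have $D\ge q_j-h^2$. Counting edges from $Y\setminus Y'$ to the outside of $Y$ gives $D\ge5r(\Delta-h)$. For $j\le s$, the number of choices is therefore at least
$$D-2r\Delta\ \ge\ \tfrac35D-2rh\ \ge\ \tfrac35q_j-h^2\ \ge\ q_j/2,$$
where the last step uses $q_j\ge C_0=10h^2$. ■

**Proof of Theorem 1** Assume $|\mathcal S|\ge k>C_2$, since the output is otherwise optimal. The first two subfamilies in Step 2 guarantee distance $\min\{\Psi,2\}$.

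Suppose $\Psi\ge3$ and put $t=\lceil\Psi/2\rceil$, so that $2\le t\le r$. Lemma 2 gives $(q_t+1)^r>C_2$, and hence $q_{t-1}\ge q_t>C_1$. Take $s$ and $X$ from Lemma 3. Then $s\ge t$, and Lemma 2 also gives
$$k\le C_0^r\,q_t\cdots q_s. \tag{1}$$

Put $\ell=s-t+2$. By maximality, $X$ has distance at most $2t-4$ from some member of $\mathcal C_{s,t}$, and so contains $\ell$ elements of that member. For a fixed $\ell$-set $T$, summing over the steps at which its elements could be chosen gives
$$\Pr[T\subseteq X]\le\frac{r!\,2^r}{q_{t-1}\cdots q_s}.$$
Each member of $\mathcal C_{s,t}$ has at most $2^r$ subsets. The union bound and (1) now yield
$$|\mathcal C_{s,t}|\ge\frac{q_{t-1}\cdots q_s}{4^r\,r!}\ge\frac{q_{t-1}}{C_1}\,k\ge k.$$
The output therefore has distance at least $2t-2$. The running time is bounded below. ■

### 2.2. Time Complexity

We have $|\mathcal S|\le(|V|+1)^r$, and exhaustive search is used only for constant $k$. The graph joining sets at distance one is bipartite, by parity of size. A largest independent set in it can thus be computed by bipartite matching. Each $\mathcal C_{s,t}$ is computed greedily. The total time is polynomial for fixed $r$, although the exponent in Step 1 is very large.

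## 3. Hardness on Approximation

**Theorem 4** *The following hold with unit weights and $r=4$, and with bipartite graphs in the matching cases.*

1. *For each of (M≤) and (I), it is NP-hard to distinguish $\Psi=3$ from $\Psi\le2$.*
2. *For each of (M=) and (B), it is NP-hard to distinguish $\Psi=4$ from $\Psi\le2$.*

We reduce from the following problem, which is NP-complete (Colbourn, 1984).

**Problem 2 (Triangle decomposition)** *Given a simple tripartite graph $H_0$, decide whether its edges can be partitioned into triangles.*

We may assume that all degrees of $H_0$ are positive and even, and that its number of edges is a positive multiple of three.

### 3.1. A Common Reduction

A *complex* is a nonempty family closed under taking subsets, and its members are *faces*. A *packing* is a family of four-element faces, called *blocks*, no two of which share a triple. Equivalently, its blocks have pairwise distance at least four.

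For a set $L$ of triples, let $\partial L$ be the graph of pairs lying in an odd number of members of $L$. We identify a graph with its edge set. Call $L$ *divisible* if $\partial L$ is empty, every element lies in a multiple of three members of $L$, and $4$ divides $|L|$. When $n\equiv2\pmod6$, the set of all triples on $n$ elements is divisible.

**Lemma 5** *There are constants $\gamma>0$ and $n_0$ with the following property. Let $\mathcal K$ be a complex on $n\ge n_0$ elements. Suppose that $|U|\le\gamma n$ and that a set $X$ is a face exactly when $X\cap U$ is a face. If the set of triples of $\mathcal K$ is divisible, then some packing in $\mathcal K$ covers all these triples.*

Each of our constructions supplies a complex $\mathcal S_0$ on a set $U$ and an integer $\lambda\ge0$. Choose the least $n\equiv2\pmod6$ with
$$n\ge\max\{n_0,\ |U|/\gamma,\ |U|+3\lambda+10\}.$$
Add a set $Z$ of $n-|U|$ new elements, and define
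$$\mathcal S=\{X\subseteq U\cup Z:\ |X|\le4,\ X\cap U\in\mathcal S_0\}.$$
Let $\mathcal T$ be the set of triples in $\mathcal S$, and put $\Gamma=\partial\mathcal T$. In each construction we will check that $k_0=(|\mathcal T|-\lambda)/4$ is an integer.

Fix $z\in Z$. Let $\mathcal S^-$ consist of the members of $\mathcal S$ that avoid $z$, and let $\mathcal S^=$ consist of the members of size four.

**Lemma 6** *Suppose that $k_0$ is an integer.*

- *(a) If some $L\subseteq\mathcal T\cap\binom U3$ has $|L|=\lambda$ and $\mathcal T\setminus L$ divisible, then $\mathcal S$ has a packing of $k_0$ blocks.*
- *(b) If $\mathcal S$ has a packing of $k_0$ blocks, then some $L\subseteq\mathcal T$ has $|L|=\lambda$ and $\partial L=\Gamma$.*
- *(c) If such a packing exists, then $\Psi(\mathcal S^-,k_0+1)=3$ and $\Psi(\mathcal S^=,k_0)=4$. Otherwise both values are at most two.*

**Proof of Lemma 5** We first state the special case that we need of Glock et al. (2017, Definitions 3.1 and 3.3 and Theorem 3.7).

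For $0\le i\le3$, let $F$ be a collection of between $1$ and $2^i$ faces of size $i$. On the $n_F$ elements outside $\bigcup F$, let $\mathcal K_F$ be the complex of sets $X$ such that $X\cup f\in\mathcal K$ for all $f\in F$. Put $s=3-i$. Consider three conditions on $\mathcal K_F$.

1. Every $s$-element face lies in $(1\pm\varepsilon)n_F$ faces of size $s+1$.
2. Every $s$-element face lies in at least $\xi n_F^{s+1}$ faces of size $2s+1$.
3. There is a set $W$ of at least $\xi n_F$ elements such that, for each $s$-subset $e$ of $W$, at least $\xi n_F$ elements $v\notin e$ make all $s$-subsets of $e\cup\{v\}$ other than $e$ faces.

The cited theorem says that for every $\xi>0$ there are $\varepsilon>0$ and $n_0$ for which the following holds. If $n\ge n_0$, the conditions hold for all $i$ and $F$, and the triples of $\mathcal K$ are divisible, then a packing covers all these triples.

Take $\xi=1/50$, and let $W$ be the complement of $U\cup\bigcup F$. We have $n_F\ge n-24$ and $|W|\ge n_F-\gamma n$. The empty set is a face of $\mathcal K_F$, and adding elements of $W$ to a face gives a face. Since $(s+1)!\le24$, all three conditions hold when $\gamma$ is small enough and $n$ is large enough. ■

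**Proof of Lemma 6** For (a), apply Lemma 5 to the complex of all $X\subseteq U\cup Z$ such that $X\cap U$ belongs to $\mathcal S_0$ and contains no member of $L$.

For (b), let $L$ be the set of uncovered triples of $\mathcal T$. Each block covers zero or two triples through any pair, so $\partial L=\partial\mathcal T$.

For (c), a packing of $k_0$ blocks is precisely a solution for $\mathcal S^=$ of distance at least four. All distances in $\mathcal S^=$ are even. Given such a packing, delete $z$ from its blocks and add the empty set. This gives $k_0+1$ members of $\mathcal S^-$ at pairwise distance at least three.

Conversely, take $k_0+1$ members of $\mathcal S^-$ at pairwise distance at least three, and add $z$ to those of odd size. The distances become even and do not decrease, so they are at least four. Suppose that $s$ of the resulting sets are pairs. At most one set is empty, so at least $k_0-s$ are blocks. These blocks leave at most $\lambda+4s$ triples uncovered.

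The $s$ pairs are disjoint, and none lies in a block. Extending them by elements of $Z$ gives at least $s(|Z|-2)$ distinct uncovered triples. Since $|Z|-6>\lambda$, this forces $s=0$. We thus obtain a packing of at least $k_0$ blocks.

It remains to check that the optimal values cannot exceed three and four. In any packing of at least $k_0$ blocks, at most $3\lambda$ elements occur in uncovered triples. Choose $a,b\in Z\setminus\{z\}$ outside these elements. The packing has a block $\{a,b,z,c\}$ and another block $\{a,b,d,d'\}$. Their distance is four, and it becomes three when $z$ is deleted. ■

### 3.2. Matching

**Lemma 7** *From $H_0$, one can construct in polynomial time a bipartite graph $G_0$ and a polynomially bounded integer $\lambda$ with the following property. If $\mathcal S_0$ is the family of matchings of $G_0$, then $k_0$ is an integer, and $\mathcal S$ has a packing of $k_0$ blocks exactly when $H_0$ has a triangle decomposition.*

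We need an Euler-type inequality. For a graph $\Lambda$ with even degrees, let $c(\Lambda)$ be the largest number of cycles into which its edges can be partitioned.

**Lemma 8** *Every set $L$ of triples satisfies $|L|\ge|\partial L|-2c(\partial L)$.*

**Proof** The graph $\partial L$ is a symmetric difference of triangles, so its degrees are even. Add the triples one at a time. Suppose that a triangle $\tau$ changes the current graph $\Lambda$ to $\Lambda'=\Lambda\triangle\tau$, and that $\tau$ shares $j$ edges with $\Lambda$. Then $|\Lambda'|=|\Lambda|+3-2j$.

At most $j$ cycles in an optimal partition of $\Lambda$ use an edge of $\tau$. Keep all the other cycles. The rest of $\Lambda'$ has even degrees, so it supplies at least one more cycle unless it is empty. If it is empty, then $j=3$ and only the cycle $\tau$ was lost. In either case, $c(\Lambda')\ge c(\Lambda)+1-j$. Thus $|\Lambda|-2c(\Lambda)$ grows by at most one at each step. ■

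**Proof of Lemma 7**

*Construction.* The octahedron $K_{2,2,2}$ is 4-regular, is tripartite, and has a triangle decomposition. Attach zero, one, or two octahedra at each vertex of $H_0$, so that all degrees become $4$ modulo $6$. Let $H$ consist of four disjoint copies of the result. Then $H$ is tripartite, and it has a triangle decomposition exactly when $H_0$ does.

Write $\Delta_v$ for the degree of $v$ in $H$, and put
$$m=|E(H)|,\qquad J=\sum_v\Delta_v(\Delta_v-1),\qquad \lambda=\frac J2+\frac{17m}3.$$
Obtain the bipartite graph $G_0$ by replacing every edge of $H$ with a path of eight edges. Set $U=E(G_0)$ and regard the elements of $Z$ as isolated edges. Then $\mathcal S$ consists of the matchings of size at most four in the enlarged graph $G$.

A triple outside $\mathcal T$ has at least two edges in exactly one of the four copies. By symmetry, the number of such triples is divisible by four. So are $\binom n3$ and $\lambda$, and hence $k_0$ is an integer.

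*The graph $\Gamma$.* Give each edge of $H$ both orientations. For an arc $a=(u,v)$, write $a_1,\dots,a_8$ for the edges of its path, in order from $u$ to $v$. Each element of $U$ has a unique name $a_i$ with $i$ odd.

Let $x,y$ be disjoint edges of $G$. Let $\sigma$ be the sum of the degrees of their four endpoints, and let $\beta\in\{0,1\}$ count the edges joining $x$ to $y$. The pair $\{x,y\}$ lies in $n-(\sigma-2-\beta)$ triples of $\mathcal T$. Both $n$ and $\sigma$ are even, so $xy\in\Gamma$ exactly when $\beta=1$. Consequently, $\Gamma$ consists of:

- a path $a_1a_3a_5a_7$, called a *strand*, for each of the $2m$ arcs $a$;
- a *junction edge* between $(u,v)_7$ and $(v,w)_1$, for each vertex $v$ and each ordered pair of distinct neighbors $u,w$.

In particular, $|\Gamma|=6m+J$.

*From a packing to a decomposition.* By Lemmas 6(b) and 8, a packing of $k_0$ blocks implies
$$c(\Gamma)\ge\frac{|\Gamma|-\lambda}2=\frac J4+\frac m6. \tag{2}$$
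Give weight $1/4$ to each junction edge and weight $1/12$ to each whole strand. The total weight is the right-hand side of (2).

Every cycle of $\Gamma$ consists of whole strands and junction edges, with at least one junction edge between consecutive strands. The junction edges form a bipartite graph, so a cycle without a strand has weight at least one. A cycle with a strand and at least four junction edges has weight greater than one.

Consider a cycle with a strand and at most three junction edges. It cannot have just one strand, since the ends of a strand belong to different vertices of $H$. If it has two, they come from opposite arcs $(u,v)$ and $(v,u)$. Their ends are nonadjacent at both $u$ and $v$, which would require at least four junction edges. The cycle therefore has three strands and three junction edges. Its weight is one, and its arcs form a directed triangle.

Every cycle thus has weight at least one. By (2), there is a partition of $\Gamma$ into cycles of weight exactly one. Those containing strands partition the arcs of $H$ into directed triangles.

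Let $V_1,V_2,V_3$ be the parts of $H$. Call an arc *forward* if it goes from $V_i$ to $V_{i+1}$, with indices modulo three. In a directed triangle, either all arcs are forward or none is. Every edge has exactly one forward arc, so the forward triangles decompose $H$.

*From a decomposition to a packing.* Fix a triangle decomposition of $H$, and orient each of its triangles in both cyclic directions. Let $L$ consist of the following triples.

1. For each directed triangle with arcs $a,b,c$, take $\{a_7,b_7,c_7\}$.
2. Whenever $b$ follows $a$ in a directed triangle, take $\{a_7,b_1,b_3\}$, $\{a_7,b_3,b_5\}$, and $\{a_7,b_5,b_7\}$.
3. For each vertex $v$, each triangle $vuu'$ of the decomposition, and each neighbor $w\notin\{u,u'\}$ of $v$, take $\{(u,v)_7,(u',v)_7,(v,w)_1\}$.

These triples are distinct matchings of $G_0$. Their number is
$$10\cdot\frac{2m}3+\sum_v\frac{\Delta_v}2(\Delta_v-2)=\lambda.$$
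The first two types contribute to $\partial L$ all strands and the junction edges that follow the directed triangles. The third type contributes all other junction edges. It covers each pair $\{(u,v)_7,(u',v)_7\}$ exactly $\Delta_v-2$ times, an even number. Hence $\partial L=\Gamma$.

It remains to compare element degrees modulo three. The number of pairs of adjacent edges in $G$ is $P=7m+J/2\equiv0\pmod3$. For an edge $x$, let $\nu$ count the edges meeting $x$, including $x$ itself. Let $p$ count the adjacent pairs containing at least one of these $\nu$ edges. Then
$$\deg_{\mathcal T}(x)=\binom{n-\nu}2-P+p.$$
For $a=(u,v)$, the congruences $n\equiv2$ and $\Delta_u\equiv\Delta_v\equiv4\pmod6$ give the following table.

| $x$ | $\nu$ | $p$ | $\deg_{\mathcal T}(x)\bmod3$ | $\deg_L(x)$ |
|---|---|---|---|---|
| in $Z$ | $1$ | $0$ | $0$ | $0$ |
| $a_1$ | $\Delta_u+1$ | $\binom{\Delta_u}2+\Delta_u+1$ | $2$ | $\Delta_u/2$ |
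| $a_3$ or $a_5$ | $3$ | $4$ | $2$ | $2$ |
| $a_7$ | $3$ | $\Delta_v+2$ | $1$ | $\Delta_v+3$ |

The last two columns agree modulo three. Thus $\mathcal T\setminus L$ is divisible, and Lemma 6(a) gives the packing. ■

### 3.3. Matroid

**Lemma 9** *From $H_0$, one can construct in polynomial time a matroid $(U,\mathcal S_0)$ of rank at most four and a polynomially bounded integer $\lambda$ with the following property. The number $k_0$ is an integer, and $\mathcal S$ has a packing of $k_0$ blocks exactly when $H_0$ has a triangle decomposition.*

**Proof**

*Two Euler tours.* Call an Euler tour *good* if no two cyclically consecutive edges lie in a common triangle. Let $Q$ be the graph on $\mathbb Z_3^3$ that joins points differing in exactly one coordinate. It is connected and 6-regular, and it has 81 edges. Each edge lies in exactly one triangle.

Kotzig (1968) proved that a connected edge-colored graph has an Euler tour with differently colored consecutive edges if all degrees are even and no color occupies more than half the edges at any vertex. Coloring $Q$ by coordinate shows that $Q$ has a good tour.

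We modify $H_0$ in three steps.

1. Take nine copies of $H_0$, indexed by $\mathbb Z_3^2$. For each vertex of degree $4$ modulo $6$, join its copies by a triangle in each row. For each vertex of degree $2$ modulo $6$, do so in each row and each column.
2. Take 81 copies of the result. Select one vertex from every component and identify all selected vertices.
3. Take an Euler tour. Between each two cyclically consecutive edges, attach a new copy of $Q$ at their common vertex and insert a good tour of that copy.

The graph in Step 1 is a subgraph of the Cartesian product $H_0\square K_3\square K_3$. Each of its triangles therefore lies in a copy of $H_0$ or is an added row or column. Gluing at single vertices creates no further triangles.

The resulting graph $H$ thus has a triangle decomposition exactly when $H_0$ does. Its degrees are divisible by six, its number $m$ of edges is divisible by 81, and we know a good tour of it.

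Let $H'$ be a disjoint graph consisting of $m/81$ copies of $Q$ that share one vertex. It also has $m$ edges, degrees divisible by six, and a good tour. Its triangles partition its edges.

*Points and lines.* Let $(p_i^0)_{i\in\mathbb Z_m}$ and $(p_i^3)_{i\in\mathbb Z_m}$ be the vertex sequences of the tours of $H$ and $H'$. Add $2m$ distinct new points $p_i^1,p_i^2$, and let $U$ be the set of all these points. We call the superscript the *layer*. For $j=0,1,2$, put
$$A_i^j=\{p_i^j,\,p_{i+1}^j,\,p_i^{j+1}\},\qquad B_i^j=\{p_{i+1}^j,\,p_i^{j+1},\,p_{i+1}^{j+1}\}.$$
The *lines* are these sets $A_i^j$ and the triangles of $H'$. Write $A_i^3$ for the triangle of $H'$ containing $p_i^3p_{i+1}^3$.

Let $\Lambda$ be the graph with edges $p_i^jp_{i+1}^j$ for $0\le j\le3$, and edges $p_i^jp_i^{j+1}$ and $p_{i+1}^jp_i^{j+1}$ for $0\le j\le2$. These $10m$ edges are distinct. The lines partition them, so two lines share at most one point. The triangles $B_i^j$ partition the edges of $\Lambda$ outside $H$.

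A point in layer 1 or 2 has exactly two neighbors in each adjacent layer. Two consecutive points of such a layer have exactly one common neighbor in each adjacent layer. Hence every triangle of $\Lambda$ meeting two layers is an $A_i^j$ or a $B_i^j$. Call a triangle of $\Lambda$ *proper* if it is not a line. The proper triangles are exactly the $B_i^j$ and the triangles of $H$.

The edges of a proper triangle $\tau$ lie in three distinct lines, its *sides*. Their union $\Pi_\tau$ has six points. Call $\Pi_\tau\setminus\tau$ its *outer triple*. We need two properties.

**(P1)** *Two distinct lines are sides of at most one common proper triangle.*

The sides of $B_i^j$ are $A_i^j,A_{i+1}^j,A_i^{j+1}$. The sides of a triangle of $H$ have superscript zero and pairwise nonconsecutive indices, because the tour is good. Thus two sides with equal superscripts determine the triangle. For superscripts $j$ and $j+1$ with $j\le1$, the side $A_i^{j+1}$ determines $B_i^j$. For superscripts 2 and 3, the side $A_i^2$ leaves only $B_{i-1}^2$ and $B_i^2$. These have different sides $A_{i-1}^3$ and $A_i^3$, because the tour of $H'$ is good.

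**(P2)** *Distinct proper triangles have distinct outer triples.*

A triangle of $H$ has its outer triple in layer 1, and these points identify its three edges. The outer triple of $B_i^0$ has two points in layer 0 and the point $p_i^2$. For $j=1,2$, the outer triple of $B_i^j$ consists of $p_i^j$, $p_{i+2}^j$, and a point in layer 3. Since $m>4$, the outer triple identifies the triangle in every case.

*Planes.* Call a set *closed* if it contains every line that it meets in at least two points. Let $\mathrm{cl}(X)$ be the smallest closed set containing $X$. A *plane* is a set $\mathrm{cl}(X)$, where $X$ is a triple that is neither a line nor an outer triple. We claim that every non-line triple lies in exactly one plane.

Suppose that lines $\ell,\ell'$ meet at $v$. An edge of $\Lambda$ between $\ell\setminus\{v\}$ and $\ell'\setminus\{v\}$ gives a proper triangle with sides $\ell,\ell'$. By (P1), there is at most one such edge. It follows that every $\Pi_\tau$ is closed and that outer triples span no edges. It also follows that $\mathrm{cl}(\ell\cup\ell')$ is either $\ell\cup\ell'$ or some $\Pi_\tau$. Every plane therefore has one of four forms:

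- a triple spanning no edge;
- a line together with one further point;
- the union of two meeting lines;
- a set $\Pi_\tau$.

In the first three forms, every non-line triple in the plane has the whole plane as its closure. In $\Pi_\tau$, a non-line triple other than the outer triple contains a vertex of $\tau$. It therefore has two points on one side and a third point off that side. Its closure contains two sides, and hence all of $\Pi_\tau$.

Thus a triple that is neither a line nor an outer triple lies in just one plane, its own closure. The outer triple of $\tau$ lies in the plane $\Pi_\tau=\mathrm{cl}(\tau)$. It is closed and is not itself a plane, so it can lie in another plane only as an outer triple, which (P2) excludes. This proves the claim.

*The matroid.* Let $\mathcal S_0$ consist of all sets of size at most two, all non-line triples, and all quadruples contained in no plane. A quadruple containing a line lies in a plane, so $\mathcal S_0$ is a complex.

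We check augmentation for $X,Y\in\mathcal S_0$ with $|Y|=|X|+1$. It is immediate when $|X|\le1$. If $|X|=2$, at most one point completes $X$ to a line, and failure would force $Y$ to be that line. If $|X|=3$, some point of $Y$ is outside the unique plane containing $X$, and this point augments $X$. Hence $(U,\mathcal S_0)$ is a matroid.

*The equivalence.* Put $\lambda=10m/3$, the number of lines. The triples of $U\cup Z$ outside $\mathcal T$ are precisely the lines. Since $n$ is even, $\Gamma=\Lambda$. Moreover, $|\mathcal T|-\lambda=\binom n3-20m/3$ is divisible by four.

Suppose that a packing of $k_0$ blocks exists. Lemma 6(b) gives $L\subseteq\mathcal T$ with $\partial L=\Lambda$ and $3|L|=|\Lambda|$. Then $L$ partitions $\Lambda$ into proper triangles. No $B_i^j$ contains an edge of $H$, so $L$ includes a triangle decomposition of $H$.

Conversely, let $L$ consist of a triangle decomposition of $H$ and all the $B_i^j$. Then $|L|=\lambda$. Together with the lines, $L$ forms a set of $20m/3$ triples that covers each edge of $\Lambda$ twice and covers no other pair. A point $v$ lies in $\deg_\Lambda(v)$ of these triples. This number is six in the middle layers, and it is twice the degree in $H$ or $H'$ in the outer layers. The set is therefore divisible, and so is its complement $\mathcal T\setminus L$. Lemma 6(a) gives the packing. ■

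### 3.4. Approximation Thresholds

**Proof of Theorem 4** In Lemma 7, $\mathcal S^-$ is the family of matchings of size at most four in $G-z$, and $\mathcal S^=$ is the family of matchings of size four in $G$.

In Lemma 9, $\mathcal S$ is the rank-four truncation of the direct sum of $(U,\mathcal S_0)$ and the free matroid on $Z$. Its bases form $\mathcal S^=$. Deleting $z$ gives a rank-four matroid whose independent sets form $\mathcal S^-$.

In both cases, $n$ and $k_0$ are polynomially bounded, and the families can be listed in polynomial time. Lemma 6(c) completes the proof. ■

**Corollary 10** *Assume $\mathrm P\ne\mathrm{NP}$ and unit weights.*

1. *For (M=) and (B) with $r=4$, the best polynomial-time approximation ratio is $1/2$.*
2. *For (M≤) and (I) with $r=4$, no polynomial-time ratio exceeds $2/3$. On instances with $\Psi\ne4$, the best ratio is exactly $2/3$.*
3. *For every fixed $j\ge0$ and rank $4+j$, the guarantee of Theorem 1 cannot be improved in polynomial time for (I) at $\Psi=3+2j$, or for (B) at $\Psi=4+2j$.*

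**Proof** The first two statements follow from Theorems 1 and 4 and the algorithm of Ravi et al. (1994).

For the third, take the direct sum of a matroid with a rank-one uniform matroid on $k$ new elements. This adds at most two to every distance. It adds exactly two when the $k$ solutions receive different new elements. Thus $\Psi$ increases by exactly two. Apply this operation $j$ times to the instances of Theorem 4. ■

**Remark 11** *Suppose that a randomized polynomial-time algorithm for (M≤) or (I) has expected minimum distance at least $(2/3+\epsilon)\Psi$, for a constant $\epsilon>0$. When $\Psi=3$, it returns distance three with probability at least $3\epsilon$. Theorem 4 then gives $\mathrm{NP}=\mathrm{RP}$. The same argument applies to ratios above $1/2$ for (M=) and (B).*

## 4. Concluding Remarks

The $2/3$ hardness of Matsuoka and Ito holds within both of their applications, even without weights and with sets of at most four elements. Our bounds concern the minimum distance and its expectation. They do not restrict the weaker objective $\min_{i<j}\mathbb E|S_i\triangle S_j|$.

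For unweighted (M≤) and (I) with fixed $r$, one case separates Theorem 1 from a full $2/3$-approximation. We do not know how to find distance three in polynomial time when the optimum is four. We also leave open the case $r=3$, and whether weights or unbounded size make ratios between $1/2$ and $2/3$ hard for these two families. Finally, our matroids are not claimed to be representable, and it would be interesting to obtain the same gaps for linear matroids.

## References

Ben Barber, Daniela Kühn, Allan Lo, and Deryk Osthus. Edge-decompositions of graphs with high minimum degree. *Adv. Math.*, 288:337–385, 2016.

Charles J. Colbourn. The complexity of completing partial Latin squares. *Discrete Appl. Math.*, 8(1):25–30, 1984.

Uriel Feige, Eran Ofek, and Udi Wieder. Approximating maximum edge coloring in multigraphs. In *APPROX*, pages 108–121, 2002.

Fedor V. Fomin, Petr A. Golovach, Fahad Panolan, Geevarghese Philip, and Saket Saurabh. Diverse collections in matroids and graphs. *Math. Program.*, 204:415–447, 2024.

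Stefan Glock, Daniela Kühn, Allan Lo, and Deryk Osthus. The existence of designs via iterative absorption. arXiv:1611.06827, version of June 2017.

Mayank Goswami, Vasilis Livanos, Pasin Manurangsi, Arturo Merino, GiBeom Park, and Adarsh Srinivasan. The power of sampling for finding far-apart bases in matroids. arXiv:2611.27934, 2026.

Tesshu Hanaka, Yasuaki Kobayashi, Kazuhiro Kurita, and Yota Otachi. Finding diverse trees, paths, and more. In *AAAI*, pages 3778–3786, 2021.

Ian Holyer. The NP-completeness of some edge-partition problems. *SIAM J. Comput.*, 10(4):713–717, 1981.

Peter Keevash. The existence of designs. arXiv:1401.3665, 2014.

Anton Kotzig. Moves without forbidden transitions in a graph. *Matematický časopis*, 18(1):76–80, 1968.

Soh Kumabe. Max-distance sparsification for diversification and clustering. In *ESA*, 2025.

Tatsuya Matsuoka and Shinji Ito. Maximization of minimum weighted Hamming distance between set pairs. In *ACML*, PMLR 222, 2023.

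S. S. Ravi, Daniel J. Rosenkrantz, and Giri Kumar Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 42(2):299–310, 1994.
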